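# Spurious Fixed Points in Panel Cointegration with Global Stochastic Trends

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when continuous updating (Cup), the iteration used to estimate cointegrated panels with unobserved global trends, reaches the least squares estimator. The answer depends on an uncentered correlation $\rho$ between the loadings of the regressors and those of the errors. We find the exact threshold for any number of regressors and trends, with at least as many factors fitted as there are trends. Below it, the iteration is consistent from every starting value. Above it, the iteration can remain at a wrong slope however large the panel. With one trend and one fitted factor, the threshold is $\pi\sqrt{\pi^2-8}/(\pi^2-4)\approx0.732$. Started from pooled OLS, the iteration can fail with probability arbitrarily close to one. Fitting $R$ factors reduces the failure probability to $e^{-aR^2}$, and the order $R^2$ is exact. A preliminary run with surplus factors therefore restores convergence for every $\rho$.

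*JEL Classification*: C13; C33; C63

## 1 Introduction

This paper asks whether the Cup iteration of Bai, Kao and Ng (2009, hereafter BKN) computes the estimator that their theory describes. We show that it does so from every starting value when a certain correlation between loadings is below an explicit constant, and that the constant cannot be improved. We also give a modification that needs no restriction on the correlation.

BKN estimate a cointegrating slope jointly with latent I(1) trends. Their estimator is defined as the global minimizer of a sum of squares. It is computed by alternating principal components with pooled regression, and is identified with the solution of the two resulting equations. The customary starting value is pooled OLS. Yet BKN motivate their method with a model in which the regressors load on the global trends and have random walks of their own, and in that model pooled OLS is inconsistent. A local analysis of the iteration is then not enough.

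The difficulty is that two kinds of spuriousness can support each other. A wrong slope can cancel most of the global trend in the residuals, which is a spurious regression. It also puts the regressors' own random walks into the residuals. The principal components of independent random walks are sinusoids that absorb most of their variation (Onatski and Wang, 2021; see also Phillips, 1998). If one of these spurious factors displaces the weakened trend, the next regression omits the trend and returns the wrong slope again.

Convergence of the iteration has been studied in the interactive effects model of Bai (2009). Jiang, Yang, Gao and Hsiao (2021) show that its behavior depends on the start and on the design, and describe situations in which one step gives consistency from any start. Moon and Weidner (2026) give an example with two local minima and propose nuclear norm starting values. For trending data, Peng, Su, Westerlund and Yang (2021) begin, as BKN do, from a global minimizer. The nearest analogue of our results is in matrix sensing, where Zhang (2021) obtains restricted isometry thresholds for spurious local minima and shows that surplus rank relaxes them. We know of no exact threshold for the panel iteration.

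Our main tool is a sharp trace inequality. It gives the largest amount of a low-rank signal that principal components can miss, for any noise covariance and with no eigengap condition. The resulting theorems are joint limits with no restriction on the relative size of $n$ and $T$, and they allow arbitrary endogeneity.

Section 2 sets out the model. Section 3 states the inequality and the thresholds. Section 4 treats surplus factors and the scope of the results. Section 5 evaluates the thresholds, and Section 6 concludes. All proofs are in the appendix.

## 2 The Model

For $i=1,\dots,n$ and $t=1,\dots,T$, let
$$y_{it}=x_{it}'\beta^0+\lambda_i'F_t+u_{it},\qquad x_{it}=\tau_i'F_t+\xi_{it},\qquad \xi_{it}=\xi_{i,t-1}+\zeta_{it}.\tag{1}$$
Here $x_{it}$ is $k\times1$, $F_t$ is $r\times1$ and $\tau_i$ is $r\times k$. These are equations (3) and (4) of BKN. In *Case N* there are no deterministic terms. In *Case I* there are unit intercepts, and all series are demeaned over time.

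Suppose $R\ge r$ factors are fitted. Call $M$ a *residual projection* for a positive semidefinite $A$ if $I-M$ projects onto $R$ leading eigenvectors of $A$, with ties broken in any way. A *Cup sequence* starts from some $\beta_0$ and satisfies
$$\beta_{m+1}=\Big(\sum_ix_i'M_mx_i\Big)^{-1}\sum_ix_i'M_my_i,\tag{2}$$
where $M_m$ is a residual projection for $\sum_i(y_i-x_i\beta_m)(y_i-x_i\beta_m)'$. The fixed points of (2) are the solutions of BKN's two equations.

Write $\delta=\beta-\beta^0$. No step increases
$$S(\delta)=\min_{\operatorname{rank}(I-M)=R}\ \frac1{nT^2}\sum_i(y_i-x_i\beta)'M(y_i-x_i\beta),$$
where the minimum is over orthogonal projections. The estimator $\hat\beta_{Cup}$ is the global minimizer when $R=r$.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, $\|\cdot\|_{op}$ for the operator norm and $\|\cdot\|_1$ for the trace norm. The $j$th largest eigenvalue is $\mu_j(\cdot)$, and a prime denotes a transpose or adjoint. The symbol $\bar E$ denotes the limit of a cross-section average, and $C$ is a generic constant. Limits are taken as $(n,T)\to\infty$ jointly, and w.p.a.1 means with probability approaching one.

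**Assumption 1.** (a) The loadings are nonrandom, the cross-section second moment matrix of the entries of $(\lambda_i,\tau_i)$ converges, and $\bar E\lambda\lambda'>0$. (b) $T^{-1/2}F_{[T\cdot]}$ converges weakly to a Brownian motion with covariance $\Omega_F>0$.

**Assumption 2.** $E\|\xi_{i0}\|^2\le C$, and $\zeta_{it}=\sum_{j\ge0}\Phi_{ij}v_{i,t-j}$ with $\sum_j(1+j)\|\Phi_{ij}\|\le C$. The $v_{it}$ are independent over $i$ and $t$, with mean zero, identity covariance and bounded fourth moments. With $\Phi_i=\sum_j\Phi_{ij}$, we have $\Omega_n=n^{-1}\sum_i\Phi_i\Phi_i'\to I_k$.

**Assumption 3.** $Eu_{it}^2\le C$.

The limit $I_k$ is a normalization of any positive definite limit. Random loadings that are independent of the other variables are covered by conditioning. The dependence among $u$, $F$ and $\xi$ is unrestricted.

We call the limiting second moments of the loadings the *design*. Let $\rho\in[0,1]$ be the smallest number such that
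$$|\bar E(g'\lambda)(g'\tau d)|\le\rho\,\{\bar E(g'\lambda)^2\,\bar E(g'\tau d)^2\}^{1/2}\qquad\text{for all }g\in\mathbb R^r,\ d\in\mathbb R^k.$$
For $k=r=1$, this is the absolute uncentered correlation of $\lambda_i$ and $\tau_i$. Independent loadings with large means therefore have $\rho$ near one.

For an $r\times r$ matrix $G\ge0$, put $\langle a,b\rangle_G=\bar E\,a'Gb$. Writing $G$ as a sum of rank-one terms and applying the Cauchy–Schwarz inequality gives
$$|\langle\lambda,\tau d\rangle_G|\le\rho\,\|\lambda\|_G\|\tau d\|_G.\tag{3}$$

Finally, let $K$ be the covariance operator on $L^2[0,1]$ of standard Brownian motion, demeaned in Case I. Its eigenvalues are
$$\kappa_j=\{(j-\tfrac12)\pi\}^{-2}\ \text{ in Case N},\qquad \kappa_j=(j\pi)^{-2}\ \text{ in Case I}.$$
Let $e_j$ be the corresponding orthonormal eigenfunctions and $\mathcal H$ their closed span. Put $s_R=\sum_{j>R}\kappa_j$, so that $s_0$ is $1/2$ or $1/6$.

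A *path* is a linear map $B:\mathbb R^r\to\mathcal H$. The limit in Assumption 1(b), demeaned in Case I, is a random path $\mathbb B$. Its coordinates $\mathbb B'e_j$ are independent $N(0,\kappa_j\Omega_F)$, so every nonempty open set of paths has positive probability.

## 3 Convergence

We first look at the iteration in the limit, which shows where the threshold comes from. Subsections 3.2 and 3.3 give the results for the sample iteration.

### 3.1 The limiting iteration

Given a path $B$, the scaled second moment matrix of the residuals is approximately
$$A_B(\delta)=\|\delta\|^2K+BQ(\delta)B',\qquad Q(\delta)=\bar E(\lambda-\tau\delta)(\lambda-\tau\delta)'.$$
The limiting objective is $S_B(\delta)=\sum_{j>R}\mu_j(A_B(\delta))$. For a given $M$, with $G=B'MB$, the regression step minimizes
$$q(\delta)=\operatorname{tr}(MA_B(\delta))=\|\delta\|^2\operatorname{tr}(MK)+\|\lambda-\tau\delta\|_G^2.$$
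Its radial derivative is given by
$$\tfrac12\delta'\nabla q(\delta)=\|\delta\|^2\operatorname{tr}(MK)-\langle\lambda-\tau\delta,\tau\delta\rangle_G.\tag{4}$$

Let $h(c)=2\sqrt{1+c}/(2+c)$, which decreases from one to zero on $[0,\infty)$. For any inner product,
$$\|a-b\|^2-c\langle a-b,b\rangle=\big(\|a\|-\sqrt{1+c}\,\|b\|\big)^2+(2+c)\big\{h(c)\|a\|\|b\|-\langle a,b\rangle\big\}.\tag{5}$$
Suppose $\rho\le h(c)$. By (3)–(5), a fixed point $\delta\ne0$ must satisfy $\operatorname{tr}(ML)\ge c\operatorname{tr}(MK)$, where $L=BQ(\delta)B'/\|\delta\|^2$. We therefore need the largest possible ratio of missed signal to remaining noise.

Define $c_{R,r}=c_{R,r}(K)$ as the unique positive root of $\Psi(c)=c\,s_R$, where
$$\Psi(c)=\max_{\mu>0}\sum_{j=R-r+1}^{R}\Big(\sqrt\mu-\sqrt{(1+c)(\mu-\kappa_j)_+}\Big)_+^2.\tag{6}$$
The definition applies to any positive semidefinite trace-class operator with eigenvalues $\kappa_1\ge\kappa_2\ge\cdots$ and $s_R>0$.

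**Proposition 1.** *(a) Let $K$ be any such operator, let $L\ge0$ have rank at most $r$, and let $M$ be a residual projection for $K+L$. Then*
$$\operatorname{tr}(ML)\le c_{R,r}(K)\operatorname{tr}(MK).$$

*(b) If the $\kappa_j$ are positive and strictly decreasing, no smaller constant is valid.*

*(c) In Cases N and I, $c_{r,r}=\kappa_1/s_r$ and $c_{R,1}=\kappa_R/s_R$. Moreover, $c_{R,r}\sim r/R$ as $R\to\infty$.*

### 3.2 Arbitrary starting values

The threshold is
$$\rho_{R,r}=h(c_{R,r}).$$
Let $\bar u=\{(nT^2)^{-1}\sum_{i,t}u_{it}^2\}^{1/2}$, which is $O_p(T^{-1/2})$.

**Theorem 1.** *Suppose Assumptions 1–3 hold, $R\ge r$ is fixed, and $\rho<\rho_{R,r}$.*

*(a) There are constants $C$ and $\gamma<1$ such that, w.p.a.1, every Cup sequence satisfies*
$$\|\beta_m-\beta^0\|\le C\big(\gamma^m\|\beta_0-\beta^0\|+\bar u\big)\qquad\text{for all }m.\tag{7}$$

*(b) If $R=r$, then w.p.a.1 $\hat\beta_{Cup}$ is the only fixed point of (2), and every Cup sequence converges to it.*

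For the converse, define an *$\eta$-trap* to be a nonempty open set of starting values from which every Cup sequence has $\|\beta_m-\beta^0\|>\eta$ for all $m$. We say that *traps persist* if $\liminf P(\text{an }\eta\text{-trap exists})>0$ for some $\eta>0$.

**Theorem 2.** *Suppose Assumptions 1–3 hold and $R\ge r$ is fixed.*

*(a) Let $k=1$, and let $R=r$ or $r=1$. Then traps persist in every design with $\rho>\rho_{R,r}$.*

*(b) For all $k$, $r$ and $R$, and every $\rho\in(\rho_{R,r},1]$, there is a design with this value of $\rho$ in which traps persist.*

In the standard case of one regressor and a correctly specified number of factors, the single number $\rho$ thus decides the matter, except on the boundary. The strength of the trends and the dynamics of the errors do not affect the threshold.

The traps constructed in the proof contain an exact solution of the Cup equations. BKN's consistency result for the global minimizer is unaffected. What fails is the identification of that minimizer with whichever solution the iteration finds.

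### 3.3 The pooled OLS start

A trap would matter less if the usual start never fell into it. We say that *the pooled start fails* if, for some $\eta>0$, pooled OLS lies in an $\eta$-trap with a probability whose limit inferior is positive. Let $\rho_{LS}=h(\kappa_1/s_0)$.

**Theorem 3.** *Suppose Assumptions 1–3 hold, $k=1$ and $R=r$. Let $\beta_0$ be the pooled OLS estimator.*

*(a) Let $r=1$. If $\rho<\rho_{LS}$, then w.p.a.1 $\beta_m\to\hat\beta_{Cup}$. If $\rho>\rho_{LS}$, the pooled start fails.*

*(b) Let $r\ge2$. For every $\rho\in(\rho_{r,r},1]$, the pooled start fails in some design with this value of $\rho$.*

*(c) Let $r=1$ and $\lambda_i=\tau_i$, and fix $\Omega_F$ and $\varepsilon\in(0,1)$. If $\bar E\tau^2$ is large enough, then*
$$\liminf P\big(\beta_m-\beta^0>1-\varepsilon\text{ for all }m\big)\ge1-\varepsilon.$$

With one trend, the pooled start gives some protection, since $\rho_{LS}>\rho_{1,1}$. With two or more trends it gives none in the worst case. Part (c) includes constant loadings. An ordinary I(1) time effect that dominates the regressor is therefore enough to make failure nearly certain.

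## 4 Further issues

### 4.1 Surplus factors

Proposition 1(c) gives $1-\rho_{R,r}\sim r^2/(8R^2)$. For any $\rho<1$, finitely many surplus factors therefore remove all traps. The next result covers $\rho=1$ as well and requires no knowledge of $\rho$.

**Theorem 4.** *Suppose Assumptions 1–3 hold.*

*(a) In every design there are $a>0$ and $R_0$ with the following property. For each fixed $R\ge R_0$ there are $C$ and $\gamma<1$ such that*
$$\liminf P\big(\text{every Cup sequence satisfies (7)}\big)\ge1-e^{-aR^2}.$$

*(b) If $k=r=1$ and $\lambda_i=\tau_i$, there is $a'<\infty$ such that, for each $R$ and some $\eta>0$,*
$$\liminf P(\text{an }\eta\text{-trap exists})\ge e^{-a'R^2}.$$

*(c) Let $R\to\infty$ with $R^6/\min(n,T)\to0$. From any $O_p(1)$ start, such as pooled OLS, take $R^2$ steps with $R$ factors, and then continue with $r$ factors. In every design, w.p.a.1 the resulting sequence converges to $\hat\beta_{Cup}$.*

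Moon and Weidner (2015) give conditions under which surplus factors leave the limiting distribution of the global minimizer unchanged. Here they serve a different purpose, which is to find the minimizer. The procedure in (c) returns $\hat\beta_{Cup}$ itself, so results on that estimator and on its bias-corrected version CupBC apply under their own conditions.

### 4.2 Stationary components and the fully modified iteration

The thresholds are well below one because a few eigenvalues carry most of the trace of $K$. For the flat spectrum of $T$ observations of white noise, (6) gives $c_{R,r}=r/(T-R)$, and $h(c_{R,r})\to1$. The low thresholds are thus due to the idiosyncratic random walks in (1).

The theorems concern the iteration (2), which underlies Cup and CupBC. The CupFM iteration inserts kernel corrections at each step, and we make no claim about it.

## 5 Numerical values

With one trend and one fitted factor,
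$$\rho_{1,1}=\frac{\pi\sqrt{\pi^2-8}}{\pi^2-4}\approx0.732,\qquad\rho_{LS}=\frac{\pi\sqrt{\pi^2+8}}{\pi^2+4}\approx0.958\qquad\text{in Case N},$$
$$\rho_{1,1}=\frac{\pi\sqrt{\pi^2-6}}{\pi^2-3}\approx0.900,\qquad\rho_{LS}=\frac{\pi\sqrt{\pi^2+6}}{\pi^2+3}\approx0.972\qquad\text{in Case I}.$$
Table 1 gives further values from Proposition 1(c). Additional true trends lower the threshold: $\rho_{r,r}\sim r^{-1/2}$ in Case N and $\rho_{r,r}\sim2r^{-1/2}$ in Case I. Surplus factors raise it quickly.

**Table 1: Thresholds**

| | $j=1$ | $2$ | $3$ | $4$ | $5$ |
|---|---|---|---|---|---|
| $r=R=j$, Case N | 0.732 | 0.596 | 0.513 | 0.457 | 0.416 |
| $r=R=j$, Case I | 0.900 | 0.829 | 0.770 | 0.721 | 0.679 |
| $r=1$, $R=j$, Case N | 0.732 | 0.950 | 0.981 | 0.990 | 0.994 |
| $r=1$, $R=j$, Case I | 0.900 | 0.971 | 0.987 | 0.992 | 0.995 |

In BKN's simulations, $\lambda_i$ is proportional to an $N(2,1)$ variable, and each regressor innovation has correlation $0.4$ with the trend innovation. Read as (1) with $\tau_i=0.4$, that design has $\rho=2/\sqrt5\approx0.894$. This is below $\rho_{LS}$ in both cases, which agrees with the good performance they report.

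If instead $k=1$ and all entries of $\lambda_i$ and $\tau_i$ are independent $N(2,1)$, then $\rho=4r/(4r+1)$. With $R=r$, traps then persist for every $r$ in Case N and for $r\ge2$ in Case I.

The thresholds locate where the limiting failure probability becomes positive. Just above a threshold, that probability may be very small.

## 6 Conclusion

This paper gives exact thresholds for global convergence of the Cup iteration in the model that motivates it. The thresholds depend only on the spectrum of Brownian motion and on the numbers of true and fitted factors. Above them, a spurious factor and a spurious regression can sustain each other in arbitrarily large panels. Running the same iteration first with surplus factors removes the problem.

## Appendix

### Proof of Proposition 1

The $j$th term in (6) equals $\mu$ for $\mu\le\kappa_j$ and is nonincreasing for $\mu\ge\kappa_j$. It is therefore at most $\min(\mu,\kappa_j)$, and the maximum is attained in $[\kappa_R,\kappa_{R-r+1}]$. The function $\Psi$ is positive, nonincreasing in $c$, and jointly continuous in $c$ and the eigenvalues. Hence $c_{R,r}(K)$ is well defined and is continuous in $K$ in trace norm.

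**Proof of (a).** Write $c=c_{R,r}$, $A=K+L$, $P=I-M$ and $\mu=\mu_R(A)>0$.

We first reduce $K$ to rank $R$. Let $N$ be a rank-$R$ orthogonal projection whose range contains that of $K^{1/2}P$, and put $\tilde K=K^{1/2}NK^{1/2}$. Then $0\le\tilde K\le K$ and $\tilde KP=KP$. So $\tilde A=\tilde K+L$ commutes with $P$, and
$$P\tilde AP\ge\mu P,\qquad M\tilde AM\le\mu M.$$
Since $\tilde K\le K$ has rank at most $R$, its trace is at most $s_0-s_R$. Therefore
$$\operatorname{tr}(M\tilde K)=\operatorname{tr}\tilde K-\operatorname{tr}(PK)\le\operatorname{tr}(MK)-s_R.\tag{A.1}$$

Write $\tilde K=V_1V_1'$ and $L=V_2V_2'$, where $V_1$ has $R$ columns and $V_2$ has $r$, and let $V=(V_1,V_2)$. The matrix $V'PV$ has order $R+r$ and rank $R$, and its nonzero eigenvalues are at least $\mu$. Also $(V'PV)(V'MV)=V'P\tilde AMV=0$. The kernel of $V'PV$ therefore has an orthonormal basis $w_1,\dots,w_r$ such that
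$$V'MV=\sum_{j=1}^r\nu_jw_jw_j',\qquad0\le\nu_j\le\mu.$$
It follows that $V'V\ge\mu I-\sum_j(\mu-\nu_j)w_jw_j'$.

Let $p_j$ consist of the first $R$ coordinates of $w_j$. Put $z_j=(\mu-\nu_j)^{1/2}p_j$ and $Z=(z_1,\dots,z_r)$. The upper left block of the last inequality reads $ZZ'\ge\mu I_R-V_1'V_1$. Since $\mu_l(V_1'V_1)\le\kappa_l$,
$$\mu_j(Z'Z)\ge(\mu-\kappa_{R+1-j})_+,\qquad j=1,\dots,r.\tag{A.2}$$
The two diagonal blocks of $V'MV$ give
$$\operatorname{tr}(ML)-c\operatorname{tr}(M\tilde K)=\sum_j\nu_j\{1-(1+c)\|p_j\|^2\}.\tag{A.3}$$

Define $\phi(x)=(\sqrt\mu-\sqrt{(1+c)x})_+^2$, which is convex and nonincreasing on $[0,\infty)$. The $j$th term of (A.3) is at most $\phi(\|z_j\|^2)$. This is clear if $\theta=(1+c)\|p_j\|^2\ge1$. Otherwise it follows from the Cauchy–Schwarz bound
$$\sqrt{\nu_j(1-\theta)}+\sqrt{(\mu-\nu_j)\theta}\le\sqrt\mu.$$

The $\|z_j\|^2$ are the diagonal entries of $Z'Z$, so they are obtained from its eigenvalues by a doubly stochastic matrix. Jensen's inequality and (A.2) give
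$$\sum_j\phi(\|z_j\|^2)\le\sum_j\phi(\mu_j(Z'Z))\le\Psi(c)=c\,s_R.$$
Together with (A.1) and (A.3), this proves (a).

**Proof of (b).** Let $\mu\in[\kappa_R,\kappa_{R-r+1}]$ attain $\Psi(c)$. Fix $\varepsilon\in(0,\mu)$ and take $J\ge R$. Let $K^J$ be $K$ with $\kappa_{J+j}$ replaced by zero for $R-r<j\le R$. For each such $j$, define $L_j$ of rank one on the plane spanned by $e_j$ and $e_{J+j}$ as follows.

1. If $\kappa_j\ge\mu$, let $L_j=(\mu-\varepsilon)e_{J+j}e_{J+j}'$.
2. If $(1+c)(\mu-\kappa_j)\ge\mu$, let $L_j=(\mu-\kappa_j)e_je_j'$.
3. Otherwise put $\nu=\mu-\{(1+c)\mu(\mu-\kappa_j)\}^{1/2}$, $p^2=(\mu-\kappa_j)/(\mu-\nu)$ and $w=(p,\sqrt{1-p^2})'$. The positive definite matrix $\mu I_2-(\mu-\nu)ww'$ has first entry $\kappa_j$. It is therefore the Gram matrix of $\sqrt{\kappa_j}\,e_j$ and some vector $v$ in the plane. Let $L_j=vv'$.

Let $L=\sum_jL_j$. Exactly $R$ eigenvalues of $K^J+L$ are at least $\mu$. The others fall short of $\mu$ by a margin that does not depend on $J$.

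Let $M^J$ be the residual projection for $K^J+L$. The three kinds of plane contribute $\mu-\varepsilon$, $0$ and $\nu\{1-(1+c)p^2\}$ to $\operatorname{tr}(M^JL)-c\operatorname{tr}(M^JK^J)$, the last by the calculation in (A.3). Up to $\varepsilon$, each is the $j$th term of (6). Thus
$$\operatorname{tr}(M^JL)-c\operatorname{tr}(M^JK^J)\ge\Psi(c)-r\varepsilon-c\,s_R=-r\varepsilon.$$
As $J\to\infty$, $\|K-K^J\|_1\to0$. Because of the fixed eigengap, the residual projection $M$ for $K+L$ satisfies $\|M-M^J\|_{op}\to0$. Since $\operatorname{tr}(MK)\ge s_R$ and $\varepsilon$ is arbitrary, (b) follows.

**Proof of (c).** We have $r\kappa_R\le\Psi(c)\le r\kappa_{R-r+1}$. This gives the formula for $c_{R,1}$. It also gives $c_{R,r}\sim r/R$, because $\kappa_R\sim(\pi R)^{-2}$ and $s_R\sim(\pi^2R)^{-1}$.

Now let $R=r$ and $c=\kappa_1/s_r$. In both cases,
$$\kappa_2+s_1\le\kappa_1,\qquad4\kappa_2\le\kappa_1,\qquad2\kappa_3\le\kappa_2.$$
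In particular $c\ge1$, so the $j$th term of (6) vanishes when $\mu\ge2\kappa_j$. The sum is thus at most $\kappa_2+s_1$ for $\mu\le\kappa_2$, at most $3\kappa_2$ for $\kappa_2\le\mu\le2\kappa_2$, and at most $\kappa_1$ for larger $\mu$. It equals $\kappa_1$ at $\mu=\kappa_1$. Hence $\Psi(c)=\kappa_1=c\,s_r$. ∎

### Notation and lemmas

Replacing $x_{it}$ by $\Omega_n^{-1/2}x_{it}$ maps Cup sequences to Cup sequences and leaves the design unchanged. We may therefore assume $\Omega_n=I_k$. Embed $\mathbb R^T$ isometrically in $L^2[0,1]$ by sending $z$ to the step function $\sqrt T\,z_{\lceil T\cdot\rceil}$. Then $B_T=F/T$ converges weakly to $\mathbb B$.

Let $W(\delta)$, $X(\delta)$, $\Xi(\delta)$ and $U$ have $i$th columns $y_i-x_i\beta$, $x_i\delta$, $\xi_i\delta$ and $u_i$, each divided by $\sqrt nT$. Thus $\|U\|=\bar u$. Let $\Lambda$ and $\Gamma(\delta)$ have $i$th rows $\lambda_i'/\sqrt n$ and $(\tau_i\delta)'/\sqrt n$, and put $D(\delta)=\Lambda-\Gamma(\delta)$. Suppressing $\delta$,
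$$X=B_T\Gamma'+\Xi,\qquad W=B_T\Lambda'+U-X=B_TD'-\Xi+U.$$

Let $\Pi$ be the projection in $\mathbb R^n$ onto the span of the columns of $\Lambda$ and of all the $\Gamma(\delta)$. It is nonrandom and has rank at most $r(k+1)$. Define
$$\Delta_{nT}=\sup_{\|d\|=1}\big\{\|\Xi(d)\Xi(d)'-K\|_1+\|\Xi(d)\Pi\|\big\},\qquad\Delta(\delta)=\Delta_{nT}+\bar u/\|\delta\|.$$
Let $\mathcal M$ be the set of orthogonal projections $M$ with $\operatorname{rank}(I-M)\le R$. Write $\delta^+$ for a successor of $\delta$ under (2) and $\hat\delta_{LS}$ for the pooled OLS error. Let $\delta_{LS}(B)$ minimize $\operatorname{tr}A_B(\delta)$.

**Lemma A.1.** *(a) $\Delta_{nT}=O_p(n^{-1/3}+T^{-1/2})$.*

*(b) If $\Delta_{nT}\le s_R/4$, then for all $\delta$ and all $M\in\mathcal M$,*
$$\tfrac34s_R\|\delta\|^2\le\|M\Xi\|^2\le\|\delta\|^2,\qquad\|MX\|\ge\tfrac12s_R^{1/2}\|\delta\|,$$
$$\tfrac12s_R^{1/2}\|\delta\|-\bar u\le S(\delta)^{1/2}\le\|\delta\|+\bar u.\tag{A.4}$$

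*(c) If also $\Delta(\delta)\le1$, then $WW'=\|\delta\|^2(\hat K+\hat L)$ with $\hat K,\hat L\ge0$, $\operatorname{rank}\hat L\le r$ and $\|\hat K-K\|_1\le4\Delta(\delta)$. Moreover $\|\delta\|^2\hat L=W_1W_1'$, where $\|W_1-B_TD'\|\le\Delta(\delta)\|\delta\|$.*

*(d) For fixed $R$, $(S,\hat\delta_{LS})$ converges weakly to $(S_{\mathbb B},\delta_{LS}(\mathbb B))$, with the topology of locally uniform convergence for $S$.*

**Proof.** (a) By polarization it is enough to consider a fixed unit vector $d$. The Beveridge–Nelson decomposition (Phillips and Solo, 1992) writes $\xi_{it}$ as $\Phi_i\sum_{l=1}^tv_{il}$ plus a remainder with bounded second moments. The remainder changes $\Xi(d)$ by $O_p(T^{-1/2})$ in norm.

Without the remainder, the columns of $\Xi(d)$ are $z_i/\sqrt n$, where the $z_i$ are independent and centered with $E\|z_i\|^4\le C$. Their average covariance $K_T$ is that of a Brownian motion sampled at $\lceil T\cdot\rceil/T$, demeaned in Case I. Coupling this with the unsampled motion gives $\|K_T-K\|_1=O(T^{-1/2})$.

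Let $Y=n^{-1}\sum_iz_iz_i'-K_T$, so that $E\|Y\|^2\le C/n$. With $P_J$ the projection onto $e_1,\dots,e_J$,
$$E\|Y\|_1\le2\sqrt J\,E\|Y\|+2\operatorname{tr}\{(I-P_J)K_T\}\le C\{(J/n)^{1/2}+J^{-1}+T^{-1/2}\}.$$
Take $J=\lceil n^{1/3}\rceil$. The contribution of the $z_i$ to $\Xi(d)\Pi$ has expected squared norm $n^{-1}\sum_i\Pi_{ii}E\|z_i\|^2\le C/n$.

(b) The first bounds follow from $s_R\le\operatorname{tr}(MK)\le1/2$. For the other lower bounds, multiply $MX$ or $MW$ on the right by $I-\Pi$, which removes the terms in $B_T$. For the last upper bound, choose $M$ with $MB_T=0$.

(c) Let $\Pi_\delta\le\Pi$ project onto the columns of $D$. Put $W_1=W\Pi_\delta$, $W_2=W-W_1$ and $\hat K=W_2W_2'/\|\delta\|^2$. Both
$$W_1-B_TD'=(U-\Xi)\Pi_\delta\qquad\text{and}\qquad W_2+\Xi=\Xi\Pi_\delta+U(I-\Pi_\delta)$$
have norm at most $\Delta(\delta)\|\delta\|$. The claims follow.

(d) By (a) and $D=\Pi D$, we have $\|WW'-A_{B_T}(\delta)\|_1\to_p0$ locally uniformly in $\delta$. Now apply the continuous mapping theorem. ∎

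Part (b) also shows that the inverse in (2) exists w.p.a.1, simultaneously for all $M\in\mathcal M$.

**Lemma A.2.** *Fix $R$ and $c_1>0$ with $\rho<h(c_1)$. There are constants $\alpha>0$ and $C\ge1$ such that, w.p.a.1, the following holds for all $M\in\mathcal M$ and all $\delta\ne0$ with $\|\delta\|\ge C\bar u$. If*
$$\|MB_TD'\|^2\le c_1\|M\Xi\|^2,\tag{A.5}$$
*then $\langle MW,MX\rangle\le-\alpha\|\delta\|^2$ and $\|MX\|\le C\|\delta\|$.*

**Proof.** Choose $c_0>c_1$ with $\rho<h(c_0)$. Put $a=MB_T\Lambda'$, $b=MB_T\Gamma'$ and $G=B_T'MB_T$.

The inner products among $a$ and $b$ differ from the $G$-inner products among $\lambda$ and $\tau\delta$ by at most $o(1)(1+\|\delta\|^2)\operatorname{tr}G$. We have $\operatorname{tr}G\le C\|a\|^2$ because $\bar E\lambda\lambda'>0$, and also $\operatorname{tr}G\le\|B_T\|^2=O_p(1)$. The error is therefore $o(1)\|a\|^2+o_p(1)\|\delta\|^2$, uniformly in $M$ and $\delta$. By (3) and (5), there is a constant $\alpha_0>0$ with
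$$\|a-b\|^2-c_0\langle a-b,b\rangle\ge\alpha_0(\|a\|^2+\|b\|^2)-o_p(1)\|\delta\|^2.$$

Under (A.5), $\|a-b\|^2\le c_1\|M\Xi\|^2\le c_1\|\delta\|^2$. The display then gives $\|a\|+\|b\|\le C\|\delta\|$, and hence $\|MX\|\le C\|\delta\|$. It also gives
$$\langle a-b,b\rangle\le(c_1/c_0)\|M\Xi\|^2+o_p(1)\|\delta\|^2.$$
Since $a=a\Pi$ and $b=b\Pi$,
$$\langle MW,MX\rangle=\langle a-b,b\rangle-\|M\Xi\|^2+\langle a-2b,M\Xi\Pi\rangle+\langle MU,MX\rangle.$$
The first two terms sum to at most $-\{\tfrac34s_R(1-c_1/c_0)-o_p(1)\}\|\delta\|^2$. The last two are bounded by a constant times $\Delta(\delta)\|\delta\|^2$. The result follows when $\|\delta\|/\bar u$ exceeds a large enough constant. ∎

**Lemma A.3.** *Let $R=r$. For each $\varepsilon>0$ there is $\eta>0$ such that, with probability at least $1-\varepsilon$ for large $n$ and $T$, $S$ has a unique minimizer and every Cup sequence with $\|\delta_0\|\le\eta$ converges to it.*

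**Proof.** Choose $b$ so that $\|B_T\|\le b$ and $\mu_r(B_T'B_T)\ge1/b$ hold with probability at least $1-\varepsilon/2$ for large $T$. We work on this event, and constants may depend on $b$.

The operator $A(\delta)=W(\delta)W(\delta)'$ is a quadratic polynomial in $\delta$. W.p.a.1 its coefficients are bounded in trace norm, and for some constant $g>0$,
$$\mu_r(A(0))\ge4g,\qquad\mu_{r+1}(A(0))\le\bar u^2\le g.$$
Take the contour at distance $g$ from the interval $[4g,\mu_1(A(0))]$. For complex $\delta$ in a ball of fixed radius, $\|A(\delta)-A(0)\|_{op}\le g/2$, so the resolvent of $A(\delta)$ is bounded by $2/g$ on the contour. The associated spectral projection $P(\delta)$ is then analytic and bounded. So is $\operatorname{tr}\{(I-P(\delta))A(\delta)\}$, which equals $S(\delta)$ for real $\delta$. By Cauchy's estimates, the third derivatives of $S$ are bounded by a constant on a smaller fixed ball.

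For a unit vector $d$ and a small fixed $t>0$, Taylor's theorem and (A.4) give
$$t^2d'\nabla^2S(0)d\ge S(td)+S(-td)-2S(0)-Ct^3\ge\tfrac12s_rt^2-Ct^3-o_p(1).$$
Hence, w.p.a.1, $\nabla^2S\ge(s_r/4)I$ on a ball of fixed radius. By (A.4), for small $\eta$ this ball contains the set $\{S\le(\eta+\bar u)^2\}$. That set contains all global minimizers, so the minimizer is unique. It also contains every Cup sequence with $\|\delta_0\|\le\eta$.

At a point $\delta$ of such a sequence, the quadratic $\|MW(\cdot)\|^2$ majorizes $S$, touches it at $\delta$, and has Hessian at most $CI$. Thus $S(\delta^+)\le S(\delta)-\|\nabla S(\delta)\|^2/(2C)$. Strong convexity gives $\|\nabla S(\delta)\|^2\ge(s_r/2)\{S(\delta)-\min S\}$. So $S(\delta_m)\to\min S$, and $\delta_m$ converges to the minimizer. ∎

Part (a) of the next lemma is the capture property of majorize-minimize algorithms; see Jacobson and Fessler (2007). Write $\delta_{(1)}$ for the first coordinate of $\delta$, and identify scalars with points on the first axis.

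**Lemma A.4.** *Fix $R$ and $\eta>0$.*

*(a) Suppose $\Delta_{nT}\le s_R/4$. If the set*
$$\mathcal T=\Big\{\delta:\ \delta_{(1)}>\eta,\ S(\delta)<\inf_{d_{(1)}=\eta}S(d)\Big\}$$
*is nonempty, it is an $\eta$-trap and contains a fixed point.*

*(b) If only the first column of $\tau_i$ is nonzero, then*
$$\liminf P(\mathcal T\ne\emptyset)\ge P\big(S_{\mathbb B}(\eta')<S_{\mathbb B}(\eta)\text{ for some }\eta'>\eta\big).$$

*(c) If $k=1$, then*
$$\liminf P(\hat\delta_{LS}\in\mathcal T)\ge P\big(\delta_{LS}(\mathbb B)>\eta,\ S_{\mathbb B}(\delta_{LS}(\mathbb B))<S_{\mathbb B}(\eta)\big).$$

**Proof.** (a) The quadratic $\|MW(\cdot)\|^2$ is strictly convex, majorizes $S$, equals $S(\delta)$ at $\delta$, and is minimized at $\delta^+$. Hence $S\le S(\delta)$ on the segment from $\delta$ to $\delta^+$. If $\delta\in\mathcal T$, this segment cannot meet the hyperplane $d_{(1)}=\eta$, so $\delta^+\in\mathcal T$.

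By (A.4), $S$ attains its minimum over $\{\delta_{(1)}\ge\eta\}$, necessarily at a point of $\mathcal T$. A step from that point cannot lower $S$. By strict convexity the point is fixed.

(b) In this design $A_B(\delta)\ge A_B(\delta_{(1)})$, so the infimum of $S_B$ over the hyperplane is $S_B(\eta)$. By (A.4), the sample infimum is attained in a fixed compact set w.p.a.1. The claim follows from Lemma A.1(d) and the portmanteau theorem. Part (c) follows in the same way. ∎

The events on the right in (b) and (c) are open sets of paths. To show that either has positive probability, it is enough to exhibit one path in it.

### Proof of Theorem 1

Choose $c_1>c_{R,r}$ with $\rho<h(c_1)$, and let $M$ be a residual projection for $WW'$. Proposition 1(a), applied to the decomposition in Lemma A.1(c), gives
$$\operatorname{tr}(M\hat L)\le c_{R,r}(\hat K)\operatorname{tr}(M\hat K).$$
By Lemma A.1(b)–(c) and the continuity of $c_{R,r}(\cdot)$, this implies (A.5) whenever $\Delta(\delta)$ is below a small constant.

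Since $W((1-t)\delta)=W+tX$, minimizing over $t$ gives
$$S(\delta^+)\le S(\delta)-\langle MW,MX\rangle^2/\|MX\|^2.\tag{A.6}$$
Lemma A.2 and (A.4) now give a constant $\gamma<1$ such that, w.p.a.1, $S(\delta^+)\le\gamma^2S(\delta)$ whenever $\|\delta\|\ge C\bar u$. For smaller $\delta$ we have $S(\delta)\le(C+1)^2\bar u^2$, and $S$ never increases. Therefore
$$S(\delta_m)\le\max\{\gamma^{2m}S(\delta_0),\ (C+1)^2\bar u^2\},$$
and (A.4) gives (7).

By (7), for any fixed $\eta>0$, w.p.a.1 every Cup sequence enters the ball of radius $\eta$. Part (b) follows from Lemma A.3, since a fixed point generates a constant Cup sequence. ∎

### Proof of Theorem 2

Choose $c\in(0,c_{R,r})$ with $\rho>h(c)$, and first let $k=1$. Suppose we find $\eta>0$, a path $B$ and a residual projection $M$ for $A_B(\eta)$ such that, with $L=BQ(\eta)B'/\eta^2$ and $G=B'MB$,
$$\operatorname{tr}(ML)>c\operatorname{tr}(MK),\qquad\|\lambda-\tau\eta\|_G^2\le c\,\langle\lambda-\tau\eta,\tau\eta\rangle_G.\tag{A.7}$$
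Since $\|\lambda-\tau\eta\|_G^2=\eta^2\operatorname{tr}(ML)$, (4) shows that $q$ has negative slope at $\eta$. Also $S_B\le q$, with equality at $\eta$. So $S_B(\eta')<S_B(\eta)$ for some $\eta'>\eta$, and traps persist by Lemma A.4. It remains to arrange (A.7).

(a) After changing the sign of $x$ if necessary, there is $g$ such that the uncentered correlation of $g'\lambda$ and $g'\tau$ exceeds $h(c)$. Choose $\eta>0$ so that
$$(1+c)\,\eta^2\,\bar E(g'\tau)^2=\bar E(g'\lambda)^2.$$
By (5), the second condition in (A.7) holds strictly when $G$ is a positive multiple of $gg'$. The polynomial $\det Q(\cdot)$ is nonzero at the origin, so after a small change in $\eta$ we also have $Q=Q(\eta)>0$.

For large $J$, take
$$L=(\kappa_1-\kappa_J)e_Je_J'+\theta\sum_{j=2}^re_je_j'\quad\text{with }\theta\ge\kappa_1\tag{A.8}$$
if $R=r$, and $L=(\kappa_R-\kappa_J)e_Je_J'$ if $r=1$. In both cases $M=I-\sum_{j\le R}e_je_j'$ is a residual projection for $K+L$. The first condition in (A.7) holds by Proposition 1(c).

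Write $L=VV'$, where $V$ has $r$ columns. The matrix $V'MV$ has rank one, so there is an orthogonal $O$ that makes $O'V'MVO$ a positive multiple of $Q^{1/2}gg'Q^{1/2}$. The path $B=\eta VOQ^{-1/2}$ yields this $L$, and its $G$ is a positive multiple of $gg'$.

(b) Take the design
$$\bar E\lambda\lambda'=\bar E\tau\tau'=I_r,\qquad\bar E\lambda\tau'=\rho I_r,\tag{A.9}$$
and $\eta=(1+c)^{-1/2}$. Then $Q(\eta)>0$, and by (5) the second condition in (A.7) holds for every $G\ge0$. Proposition 1(b) supplies $L=VV'$ satisfying the first. Take $B=\eta VQ(\eta)^{-1/2}$. For $k>1$, give the remaining regressors zero loadings and use Lemma A.4(b). ∎

### Proof of Theorem 3

We need a variant of Proposition 1 for $R=r=1$. For any $K$ as in Proposition 1(a),
$$\operatorname{tr}L>\kappa_1\quad\Longrightarrow\quad\operatorname{tr}(ML)\le(\kappa_1/s_0)\operatorname{tr}(MK).\tag{A.10}$$
To prove it, write $M=I-ff'$, $\ell=\operatorname{tr}L$, $z=\operatorname{tr}(ML)$ and $w=f'Kf$. The leading eigenvalue of $K+L$ equals $w+\ell-z$ and is at least $\ell$, so $z\le w$. Since $MKf=-MLf$,
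$$z(\ell-z)=\|MKf\|^2=f'K^2f-w^2\le w(\kappa_1-w).$$
If $z>0$, then $\ell>\kappa_1$ yields $(w-z)(\kappa_1-w-z)>0$. In all cases, therefore, $z\le\kappa_1-w\le(\kappa_1/s_0)(s_0-w)$, which is (A.10).

**Proof of (a).** Let $\rho<\rho_{LS}$. If $\bar E\lambda\tau=0$, then $\rho=0$ and Theorem 1 applies. Otherwise we may assume $\bar E\lambda\tau>0$.

For $M\in\mathcal M$, the regression step returns
$$\langle MX(1),B_T\Lambda'+U\rangle/\|MX(1)\|^2.$$
For large $n$, $\langle MB_T\Gamma(1)',B_T\Lambda'\rangle\ge0$, and the other terms in the numerator are $o_p(1)$ uniformly in $M$. Thus $\hat\delta_{LS}$ and all later iterates are bounded below by a single $-o_p(1)$ term.

Fix $\eta>0$, and choose $c_1>\kappa_1/s_0$ with $\rho<h(c_1)$. The following holds w.p.a.1 for all $\delta\in[\eta,\hat\delta_{LS}]$. We have
$$\langle W,X\rangle=\delta(\hat\delta_{LS}-\delta)\|X(1)\|^2\ge0.$$
By Lemma A.2, (A.5) must fail for $M=I$. Hence $\operatorname{tr}\hat L\ge c_1s_0-o_p(1)>\mu_1(\hat K)$. Now (A.10), applied to $\hat K$ and $\hat L$, shows that (A.5) holds for the residual projection $M$. A second use of Lemma A.2 gives
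$$\delta^+=\delta\big\{1+\langle MW,MX\rangle/\|MX\|^2\big\}\le(1-\alpha/C^2)\,\delta.$$
The sequence therefore enters $[-\eta,\eta]$, and Lemma A.3 gives convergence.

Now let $\rho>\rho_{LS}$. Choose $c\in(0,\kappa_1/s_0)$ with $\rho>h(c)$. Construct $\eta$ and $B$ as in the proof of Theorem 2(a), with $J$ so large that $\kappa_1-\kappa_J>c\,s_0$. The inequalities (A.7) then hold with $I$ in place of $M$. By (4), $p(\delta)=\operatorname{tr}A_B(\delta)$ has negative slope at $\eta$, so $\delta_{LS}(B)>\eta$.

For $M=I-e_1e_1'$ we have $q(\delta)=p(\delta)-\kappa_1\delta^2$. Hence
$$S_B(\delta_{LS}(B))\le q(\delta_{LS}(B))<q(\eta)=S_B(\eta),\tag{A.11}$$
and Lemma A.4(c) applies.

**Proof of (b).** Use the design (A.9), with $c$ and $\eta$ as in the proof of Theorem 2(b), and the operator (A.8). Choose
$$\theta=(\kappa_1-\kappa_J)\,\frac{s_0/s_r-1}{r-1}.$$
Since $s_r\le(\pi^2r)^{-1}<s_0/r$, we have $\theta\ge\kappa_1$ for large $J$. This choice makes $\operatorname{tr}L/s_0=\operatorname{tr}(ML)/s_r$. As $Q(\delta)$ is a multiple of the identity, it follows that $q=(s_r/s_0)\,p$. Thus $\delta_{LS}(B)$ minimizes $q$. By (A.7), $q$ has negative slope at $\eta$, so $\delta_{LS}(B)>\eta$ and (A.11) holds again.

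**Proof of (c).** With $v=\bar E\tau^2$,
$$A_B(\delta)=\delta^2K+v(1-\delta)^2BB',\qquad\delta_{LS}(B)=\frac{v\|B\|^2}{s_0+v\|B\|^2}.$$
Fix $B\ne0$ and $\eta\in(0,1)$, and let $v\to\infty$. Then $\delta_{LS}\to1$ and $v(1-\delta_{LS})^2\to0$, so $S_B(\delta_{LS})\to s_1$. Meanwhile
$$S_B(\eta)\to\eta^2\big(s_0-B'KB/\|B\|^2\big).$$
Almost surely $\mathbb B'K\mathbb B/\|\mathbb B\|^2<\kappa_1$. For $B=\mathbb B$, the last limit therefore exceeds $s_1$ with probability tending to one as $\eta\uparrow1$. Choose $\eta>1-\varepsilon/2$ so that this probability exceeds $1-\varepsilon/2$. Then take $v$ large and apply Lemma A.4(c). ∎

### Proof of Theorem 4

Constants in this proof do not depend on $R$. Let $\bar\kappa=\kappa_{R+1-r}$, which is at most $C\kappa_R$. Suppose $\Delta(\delta)\le\kappa_{R+1}/8$, and let $M$ be a residual projection for $WW'$. Lemma A.1(c) and Weyl's inequality give
$$\|MW\|_{op}^2\le2\bar\kappa\|\delta\|^2,\qquad\|MKM\|_{op}\le3\bar\kappa,\qquad S(\delta)\ge\tfrac12s_R\|\delta\|^2.\tag{A.12}$$
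From $X=B_TD'+B_T\Gamma'+U-W$,
$$\langle MW,MX\rangle=-S(\delta)+\langle MW,MB_TD'\rangle+\langle MW,MB_T\Gamma'\rangle+\langle MW,U\rangle.$$
The operator $MB_TD'$ has rank at most $r$ and operator norm at most $\|MW\|_{op}+\Delta(\delta)\|\delta\|$. Also $\|MB_T\Gamma'\|_1\le C\|MB_T\|\|\delta\|$. The last three terms are therefore bounded by $CR^{-2}\|\delta\|^2$, $CR^{-1}\|MB_T\|\|\delta\|^2$ and $CR^{-2}\|\delta\|^2$. By (A.12),
$$\langle MW,MX\rangle\le-S(\delta)\big\{1-CR^{-1}-C\|MB_T\|\big\}.\tag{A.13}$$

Split $B_T$ into its component in the span of $e_1,\dots,e_R$ and the remainder. Applying $\|MK^{1/2}\|_{op}^2\le3\bar\kappa$ to the first part gives $\|MB_T\|\le C\omega_R(B_T)$, where
$$\omega_R(B)^2=\sum_j\min(1,\kappa_R/\kappa_j)\,\|B'e_j\|^2.$$
This bound does not depend on $\delta$. For a small constant $b>0$, define
$$\mathcal E_R=\{\omega_R(B_T)<b,\ \Delta_{nT}\le\kappa_{R+1}/16\}.$$

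Let $R$ be large. On $\mathcal E_R$, whenever $\|\delta\|\ge16\bar u/\kappa_{R+1}$, the right side of (A.13) is at most $-S(\delta)/2$, and $\|MX\|\le C\|\delta\|$. Then (A.6) and (A.12) give $S(\delta^+)\le(1-\alpha/R)S(\delta)$ for a constant $\alpha>0$. As in the proof of Theorem 1, on $\mathcal E_R$ every Cup sequence satisfies
$$\|\delta_m\|\le C\big\{R^{1/2}e^{-\alpha m/(2R)}\|\delta_0\|+R^{5/2}\bar u\big\}.\tag{A.14}$$

**Proof of (a).** Let $w_j=\min(1,\kappa_j/\kappa_R)$, so that $\sum_jw_j\le CR$. Then $\omega_R(\mathbb B)^2\le C\kappa_R\sum_jw_j\chi_j$, where the $\chi_j$ are independent $\chi^2_r$ variables. Since $Ee^{w\chi_j/4}\le e^{rw/2}$ for $w\in[0,1]$, Markov's inequality gives
$$P(\omega_R(\mathbb B)\ge b)\le\exp(CR-b^2R^2/C).$$
For large $R$ this is at most $e^{-aR^2}$. The function $\omega_R$ is continuous, so (a) follows from the portmanteau theorem and (A.14).

**Proof of (b).** Let $v=\bar E\tau^2$, and let $\theta\ge2$ be a constant. Write $\mathbb B=B_0+ze_{2R}$ with $B_0$ orthogonal to $e_{2R}$. Here $z\sim N(0,\kappa_{2R}\Omega_F)$ is independent of $B_0$, and $\|B_0\|\le\|\mathbb B\|$. The event
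$$\{\|B_0\|\le1,\ \theta\le z\le\theta+1\}$$
therefore has probability at least $e^{-a'R^2}$, for some $a'$ that does not depend on $R$.

Define $\eta\in(0,1)$ by $\eta/(1-\eta)=2(\theta+2)(v/\kappa_R)^{1/2}$. On this event, $L=v(1-\eta)^2\eta^{-2}\mathbb B\mathbb B'$ has operator norm at most $\kappa_R/4$. Let $M=I-P$ be a residual projection for $K+L$. The $R$ leading eigenvalues are at least $\kappa_R$, while $\kappa_{2R}\le\kappa_R/4$. The identity
$$P(K+L-\kappa_{2R}I)e_{2R}=PLe_{2R}$$
then gives $\|Pe_{2R}\|\le1/3$, so $\|M\mathbb B\|\ge2\theta/3-1$.

By Weyl's inequality, $\operatorname{tr}(MK)\le s_{R-1}\le C\kappa_R^{1/2}$. If $\theta$ is large enough, then for every $R$,
$$\frac{\eta}{1-\eta}\operatorname{tr}(MK)\le C(\theta+2)\sqrt v<v(2\theta/3-1)^2\le v\|M\mathbb B\|^2.$$
By (4), $q$ has negative slope at $\eta$. Lemma A.4(b) completes the proof.

**Proof of (c).** The function $\omega_R$ is nonincreasing in $R$, so the bound in (a) gives $P(\omega_R(B_T)\ge b)\to0$ when $R\to\infty$. The rate condition and Lemma A.1(a) give $R^2\Delta_{nT}\to_p0$ and $R^{5/2}\bar u\to_p0$. Hence $P(\mathcal E_R)\to1$, and (A.14) with $m=R^2$ shows that the first stage is consistent. Lemma A.3 applies to the second stage. ∎
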